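# Optimality conditions for generic pessimistic trilevel optimization: four derivatives with a strongly convex lower level, no fixed number without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many derivatives a first-order optimality condition for a pessimistic trilevel problem requires. Suppose that the constraint sets are bounded, the lower level is strongly convex and satisfies Slater's condition, and the data are smooth and o-minimally definable, for example real analytic. After almost every small polynomial perturbation of degree at most 12, every local solution has a unique middle-level response and satisfies a Karush-Kuhn-Tucker rule with derivatives of order at most four. This holds in all dimensions and needs no further constraint qualification. The number four is optimal: on an open set of problems with strongly convex lower level, no multiplier rule of order three holds. If the lower level is nonconvex, then for every $k$ the rules of order $k$ fail on an open set of problems with three middle-level and two lower-level variables. The number of top-level variables grows with $k$.

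*Keywords:* Pessimistic trilevel optimization, optimality conditions, genericity, o-minimal structures.

*2010 MSC:* 90C30, 90C31, 90C33.

## 1. Introduction

Li, Wan, Chen and Zhao [11] studied the pessimistic trilevel problem

$$\min_x\ \max_{y,z}\ f_1(x,y,z)\quad s.t.\quad g_1(x)\le0,\ (y,z)\in\psi(x),\tag{1.1}$$

where $\psi(x)$ is the solution set of the middle-level problem

$$\min_{y,z}\ f_2(x,y,z)\quad s.t.\quad g_2(x,y,z)\le0,\ z\in\psi(x,y),\tag{1.2}$$

and $\psi(x,y)$ is the solution set of the lower-level problem

$$\min_z\ f_3(x,y,z)\quad s.t.\quad g_3(x,y,z)\le0.\tag{1.3}$$

For a convex lower level they derived a necessary condition with second derivatives. It assumes inner semicompactness, two regularity conditions and the Aubin property of the middle-level solution map. They closed by asking for a simpler condition. This raises two questions. Is there a rule, valid for typical data, that needs none of these hypotheses? How simple can it be?

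Write $w=(y,z)$, $p=(x,w)$ and $F=(f_2,g_2,f_3,g_3)$. A *multiplier equation of order $k$* at $\bar p$ has the form

$$\nabla f_1(\bar p)+\nabla g_1(\bar x)^\top\beta+\sum_{|\alpha|\le k-1}\nabla(\partial_w^\alpha F)(\bar p)^\top\mu_\alpha=0,\qquad \beta\ge0,\quad \beta^\top g_1(\bar x)=0.\tag{1.4}$$

Each time a follower is replaced by its stationarity conditions, one derivative is used. One therefore expects order three for (1.1)-(1.3). We show that this expectation is wrong.

- **Order four suffices** for generic definable data with bounded constraint sets and a strongly convex lower level satisfying Slater's condition (Theorem 3.1). All multipliers sit at the single point $\bar p$, and they are derivatives of the local optimal value.
- **Order three fails** on an open set of problems in that convex class (Theorem 4.2). So neither the condition of [11] nor a twice iterated KKT reformulation gives a generically valid rule.
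- **Every fixed order fails** on some open set of problems when convexity is dropped (Theorem 4.4).

The condition in [11] builds on the value function calculus of Dempe, Mordukhovich and Zemkoho; see [4]. Stein and Zemkoho [16] recently obtained optimality conditions for pessimistic bilevel problems from a new single-level reformulation. Generic bilevel problems with one leader variable were studied in [9, 10], and generic KKT reformulations in [1]. Lower-level regularity assumptions are examined in [8], and worst-case pathologies in [2]. The multilevel gradient method of [15] assumes unique responses. To our knowledge, neither a generic multiplier rule for (1.1)-(1.3) in all dimensions nor a robust obstruction of order three was known.

Several ingredients are borrowed. Deriving generic properties from definability follows [6]. Adding a small multiple of the leader's cost to a follower's cost goes back to Molodtsov [13]. Lemma 2.4 is a classical Hölder estimate [3], and the failure of Lipschitz continuity behind it was observed by Robinson [14]. Our examples use the fact that alternating sign patterns require polynomials of high degree, as in [12].

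Section 2 fixes the setting. Section 3 proves the multiplier rule, and Section 4 constructs the two families of examples.

## 2. Preliminaries

The variables range over compact boxes $X,Y,Z$, and $W=Y\times Z$. An *instance* consists of $C^\infty$ data on a neighbourhood of $X\times W$ for which the boxes are inactive:

**(A1)** $\max_jg_1^j>0$ if $x\in\partial X$, $\ \max_jg_2^j>0$ if $y\in\partial Y$, and $\max_jg_3^j>0$ if $z\in\partial Z$.

For fixed $x$, the *follower data* $F=F(x,\cdot)$ are functions of $w$. Let $\Gamma(F)$ be the set of $(y,z)$ with $z$ solving (1.3). A point of $\Gamma(F)$ is *feasible* if $g_2\le0$ there. Let $\psi(F)$ be the set of solutions of (1.2), called *responses*. By (A1), a small translation of $F$ translates its responses.

Put $\varphi(x)=\sup\{f_1(x,w):w\in\psi(x)\}$, with $\varphi(x)=+\infty$ if $g_1(x)\not\le0$ or $\psi(x)=\emptyset$.

**Definition 2.1.** A point $\bar p=(\bar x,\bar w)$ is a *local pessimistic solution* if $\bar w\in\psi(\bar x)$, $f_1(\bar p)=\varphi(\bar x)$, and $\bar x$ is a local minimizer of $\varphi$.

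The next notion measures the order of an optimality condition without prescribing its form.

**Definition 2.2.** A point $\bar p$ is *stationary* if $f_1(p)\ge f_1(\bar p)-o(|p-\bar p|)$ for all $p=(x,w)$ with $g_1(x)\le0$ and $w\in\psi(x)$. It is *$k$-certified* if it is stationary for every instance that has the same follower data $F(\bar x,\cdot)$ and the same derivatives of order at most $k$ at $\bar p$.

Section 3 uses two more assumptions.

**(A2)** $\nabla^2_{zz}f_3$ is positive definite, each $g_3^j$ is convex in $z$, and (1.3) has a strictly feasible point for every $(x,y)\in X\times Y$.

**(A3)** The restrictions of the data to the boxes are definable in an o-minimal expansion of the real field.

Polynomial and real analytic data satisfy (A3); see [5]. By the preprint [7], so does a residual set of smooth data. A merely convex $f_3$ meets (A2) after adding $\epsilon|z|^2$.

**Lemma 2.3.** *Let $\mathcal S\subset\mathbb R^a\times\mathbb R^b$ be definable. There is an open set $\mathcal O\subset\mathbb R^a$ of full measure such that every point of $\mathcal S$ over $\mathcal O$ lies on a local $C^2$ section of $\mathcal S$.*

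*Proof.* Take a $C^2$ cell decomposition compatible with $\mathcal S$ [5, 4.2], and let $\mathcal O$ be the union of the open cells in $\mathbb R^a$. A cell over an open cell is built from graphs of $C^2$ functions and bands between them. It therefore has a local section through each of its points. □

**Lemma 2.4.** *Assume (A1) and (A2). There are $C,\epsilon_0>0$ with the following property. Suppose that each of $F,F'$ is within $C^2$ distance $\epsilon_0$ of the given follower data at some point of $X$. Then their lower levels have unique solutions, continuous in $y$. The solutions $z,z'$ for the same $y$ satisfy*

$$|z-z'|\le C\max_{[z,z']}\left(|\nabla_z(f_3'-f_3)|+|g_3'-g_3|^{1/2}\right).\tag{2.1}$$

*Proof.* By compactness, the given data have Slater points $z^s$ with $g_3\le-c$ uniformly. For small $\epsilon_0$, every active constraint at a solution $z$ satisfies $\nabla_zg_3^j\cdot(z^s-z)\le-c/2$. Hence KKT multipliers $\lambda$ exist and are uniformly bounded. After decreasing $\epsilon_0$, the Lagrangian $f_3+\lambda^\top g_3$ is uniformly strongly convex. Thus

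$$f_3(z')-f_3(z)\ge c'|z-z'|^2-C|(g_3'-g_3)(z')|.$$

Adding the symmetric inequality gives (2.1). The same argument gives uniqueness and continuity. □

For a feasible point $w'$ define the *gap function* and the *deficiency* by

$$G_{F,w'}(w)=\max\{f_2(w)-f_2(w'),\ \max_jg_2^j(w)\},\qquad \operatorname{def}(F,w')=-\min_{\Gamma(F)}G_{F,w'}\ge0.$$

A response has deficiency zero. Moreover, $\psi(F)=\{w'\}$ exactly when $G_{F,w'}>0$ on $\Gamma(F)\setminus\{w'\}$.

## 3. Necessary optimality condition

Let $\mathcal P$ be the space of polynomial perturbations of degree at most 12 of all the data. The perturbation of $g_1$ depends only on $x$. Let $JF$ be the vector of partial derivatives in $w$

- of orders 0 and 1 for $f_2$ and $g_2$,
- of orders 0 to 2 for $f_3$,
- of orders 0 to 3 for $g_3$.

**Theorem 3.1.** *Assume (A1)-(A3). There is a ball about $0$ in $\mathcal P$ with an open subset of full measure such that, after any perturbation from this subset, every local pessimistic solution $\bar p$ has the following properties. Here $\bar F=F(\bar x,\cdot)$.*

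*(i) $\psi(\bar x)=\{\bar w\}$, and $G_{\bar F,\bar w}(w)\ge c|w-\bar w|^2$ on $\Gamma(\bar F)$ for some $c>0$.*

*(ii) There are $\beta\ge0$ with $\beta^\top g_1(\bar x)=0$ and a vector $\mu$ such that*

$$\nabla f_1(\bar p)+\nabla g_1(\bar x)^\top\beta+\nabla(JF)(\bar p)^\top\mu=0,\tag{3.1}$$

$$\mu^\top J(F'-\bar F)(\bar w)\le o\left(\|F'-\bar F\|_{C^{13}}\right)\quad\text{for follower data }F'\text{ with }\bar w\in\psi(F').\tag{3.2}$$

*(iii) $\bar p$ is 4-certified.*

Condition (3.2) says that $\mu$ is a regular normal to the set of follower data having $\bar w$ as a response. It plays the role of the sign and complementarity conditions, and it involves only the follower problem at $\bar x$.

To prepare the proof, choose the ball so small that (A1) and Lemma 2.4 hold throughout it. Apply Lemma 2.3 to the definable set of $(P,p,\delta)$ such that $p$ is a local pessimistic solution for the perturbation $P$, with optimality on the ball of radius $\delta$. Fix a perturbation in $\mathcal O$ and absorb it into the data.

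A given solution $\bar p$ then lies on a $C^2$ branch of solutions $p(P)$, defined for $P$ near $0$, with a continuous radius. The value $V(P)=f_1^P(p(P))$ is $C^2$, and for a fixed neighbourhood $U$ of $\bar x$,

$$V(P)=\min_{x\in U}\varphi^P(x).\tag{3.3}$$

Every argument below applies equally at each point of the branch.

For a polynomial $h(w)$, let $[h]$ be the perturbation that adds $h$ to $f_2$ and to every component of $g_2$.

**Lemma 3.2.** *Let $P$ be small, $x\in U$ and $g_1^P(x)\le0$. If $w'$ is feasible for $F^P(x,\cdot)$ with sufficiently small deficiency $\epsilon$, then*

$$V(P)\le f_1^P(x,w')+C\sqrt\epsilon.$$

*Proof.* For a large constant $M$, the polynomial

$$b(w)=\nabla_wf_1^P(x,w')\cdot(w-w')+M|w-w'|^2$$

majorizes $f_1^P(x,w)-f_1^P(x,w')$ on $W$. For $s>0$, the point $w'$ remains feasible after adding $s[b]$. Every response $w$ of the new problem therefore satisfies $G(w)+sb(w)\le0$, where $G$ is the old gap function. Hence $b(w)\le\epsilon/s$, and (3.3) gives $V(P+s[b])\le f_1^P(x,w')+\epsilon/s$. Since $V$ is Lipschitz, we can take $s=\sqrt\epsilon$, or let $s\downarrow0$ if $\epsilon=0$. □

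In particular, the following holds for a perturbation $H$ of the follower data.

$(*)$ *If $\bar w$ is feasible for $\bar F+tH(\bar x,\cdot)$ with deficiency $o(t^2)$ as $t\downarrow0$, then $dV[H]\le0$.*

**Lemma 3.3.** *Assertion (i) of Theorem 3.1 holds. Moreover, $dV[H]=0$ for every perturbation $H$ of $(f_2,g_2)$ with $H(\bar x,w)=O(|w-\bar w|^2)$.*

*Proof.* Write $G=G_{\bar F,\bar w}$.

*Step 1: uniqueness.* Let $w\in\psi(\bar x)$, and add $th$ to $f_1$. By Lemma 3.2, the new value is at most $V(0)+th(\bar x,w)$ for both signs of $t$. Hence

$$dV[h]=h(\bar x,w).\tag{3.4}$$

Taking $h$ linear shows that $\psi(\bar x)=\{\bar w\}$.

*Step 2: cubic terms do not affect $dV$.* Let $H$ perturb $(f_2,g_2)$, with $H(\bar x,w)=O(|w-\bar w|^3)$. For $\delta>0$, the components of $\pm H+\delta[|w-\bar w|^2]$ vanish at $\bar w$ and are nonnegative nearby. Away from $\bar w$, the function $G$ has a positive minimum on $\Gamma(\bar F)$. Thus $(*)$ applies with deficiency zero. Letting $\delta\downarrow0$ gives $dV[H]=0$.

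*Step 3: from insensitivity to growth.* Let $k\in\{2,3\}$. Suppose that, along the whole branch,

$$dV_P\big[[h(\cdot-w(P))]\big]=0$$

for every homogeneous polynomial $h$ of degree $k$. We claim that $G\ge c|w-\bar w|^k$ on $\Gamma(\bar F)$.

Fix such an $h$. Let $\tilde V(a,t)$ and $p(a,t)$ be the value and the solution after adding $a\cdot(p-\bar p)$ to $f_1$ and $t[h(\cdot-\bar w)]$ to the middle level. By (3.4), $\nabla_a\tilde V=p(a,t)-\bar p$. There are polynomials $h_i$ with

$$h(w-\bar w)=h(w-w')+\sum_i(w'-\bar w)_i\,h_i(w,w').$$

Substituting $w'=w(a,t)$ and using the hypothesis, we get

$$\partial_t\tilde V=B(a,t)\cdot\nabla_a\tilde V$$

for a $C^1$ vector field $B$. Solve $\dot a=-B(a,t)$ with $a(0)=0$. Along this curve,

$$\frac d{dt}\nabla_a\tilde V=(D_aB)^\top\nabla_a\tilde V.$$

This linear equation has initial value zero, so $p(a(t),t)=\bar p$ for small $|t|$.

The responses do not depend on $a$. By Step 1, $\bar w$ is therefore the unique response of $\bar F+t[h(\cdot-\bar w)]$. Thus $G+th(\cdot-\bar w)\ge0$ on $\Gamma(\bar F)$ for both signs of $t$. Taking for $h$ the $k$-th powers of the coordinates proves the claim.

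*Step 4: from cubic to quadratic growth.* Steps 2 and 3 give $G\ge c|w-\bar w|^3$. If $H(\bar x,w)=O(|w-\bar w|^2)$, the deficiency of $\bar w$ after adding $\pm tH$ is at most

$$\max_{r\ge0}(Ctr^2-cr^3)=O(t^3).$$

By $(*)$, $dV[H]=0$. This holds along the whole branch, so Step 3 applies with $k=2$. □

**Lemma 3.4.** *There are $\mu$ and $\beta\ge0$, with $\beta^\top g_1(\bar x)=0$, such that*

$$dV[(H,h)]=\mu^\top JH(\bar p)+\beta^\top h(\bar x)$$

*for all perturbations $H$ of $F$ and $h$ of $g_1$ in $\mathcal P$.*

*Proof.* Suppose that $H$ perturbs only the lower level and $JH(\bar p)=0$. At $x=\bar x$, it changes $\nabla_zf_3$ by $O(|w-\bar w|^2)$ and $g_3$ by $O(|w-\bar w|^4)$.

Let $w\in\Gamma(\bar F)$ and $w'\in\Gamma(\bar F+tH)$ have the same $y$, and put $R=\max\{|w-\bar w|,|w'-\bar w|\}$. By (2.1), $|w-w'|\le C\sqrt{|t|}\,R^2$. For small $t$ this gives $R\le2|w-\bar w|$. Hence $\bar w$ remains feasible, and Lemma 3.3 yields

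$$G(w')\ge\left(c-C\sqrt{|t|}\right)|w-\bar w|^2\ge0.$$

By $(*)$, $dV[H]=0$. Together with Lemma 3.3, this shows that $dV[H]$ depends only on $JH(\bar p)$.

Finally, add $th$ to $g_1^j$. If $h(\bar x)\le0$ or $g_1^j(\bar x)<0$, then $\bar x$ stays admissible for small $t>0$, so $dV[h]\le0$. This gives $\beta$. □

*Proof of Theorem 3.1.* It remains to prove (ii) and (iii). Let $F'$ be follower data with a response $w'$, and let $x$ be near $\bar x$. Put

$$t=\|F'-\bar F\|_{C^{13}}+|x-\bar x|+|w'-\bar w|.$$

Let $Q(w)$ be the Taylor polynomial of degree 12 of $F'-F(x,\cdot)$ at $w'$, and set $F''=F(x,\cdot)+Q$. Then $Q=O(t)$ and $F''-F'=O(t|w-w'|^{13})$, with the corresponding gradient bound.

By (2.1), points $w\in\Gamma(F'')$ and $w^*\in\Gamma(F')$ with the same $y$ satisfy

$$|w-w^*|\le C\sqrt t\,\min\{|w-w'|,|w^*-w'|\}^{13/2}.\tag{3.5}$$

In particular, $w'$ is feasible for $F''$.

Suppose that $w\in\Gamma(F'')$ and $G_{F'',w'}(w)<0$. The corresponding point of $\Gamma(\bar F)$ is at distance $O(\sqrt t)$ from $w$, so its gap is $O(\sqrt t)$. Quadratic growth gives $|w-w'|=O(t^{1/4})$. Now (3.5) and $G_{F',w'}(w^*)\ge0$ yield

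$$\operatorname{def}(F'',w')=O(t^{17/8})=o(t^2).$$

Apply Lemma 3.2 to the perturbation that adds $Q$ to $F$ and the constant $g_1(\bar x)-g_1(x)$ to $g_1$. Expanding $V$ by Lemma 3.4, we obtain

$$\mu^\top J(F'-F(x,\cdot))(\bar w)+\beta^\top(g_1(\bar x)-g_1(x))\le f_1(x,w')-f_1(\bar p)+o(t).\tag{3.6}$$

The choice $x=\bar x$, $w'=\bar w$ gives (3.2). Next take $x=\bar x+e$, $F'=\bar F(\cdot-d)$ and $w'=\bar w+d$. Then (3.6) says that the left side of (3.1), applied to $(e,d)$, is at least $-o(|(e,d)|)$. This proves (3.1).

For (iii), note that (3.1) and (3.2) hold for every instance with the same $\bar F$ and the same derivatives of order at most four at $\bar p$. In such an instance, let $p$ be near $\bar p$, with $g_1(x)\le0$ and $w\in\psi(x)$. Then $F'=F(x,\cdot+w-\bar w)$ has the response $\bar w$, so (3.2) gives

$$\mu^\top(JF(p)-JF(\bar p))\le o(|p-\bar p|).$$

Also $\beta^\top(g_1(x)-g_1(\bar x))\le0$. Stationarity now follows from (3.1). □

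The proof shows where the number four comes from. The middle level tolerates errors of order $|w-\bar w|^2$, while the lower-level solution responds to its constraints with Hölder exponent $1/2$.

## 4. Lower bounds on the order

Call a local pessimistic solution $\bar p$ *$k$-obstructed* if its response is unique, $g_1(\bar x)<0$, and the vectors

$$\nabla_xf_1(\bar p),\qquad \nabla_x\partial_w^\alpha F^j(\bar p)\quad(|\alpha|<k,\ F^j\text{ a component of }F)$$

are linearly independent. Then (1.4) has no solution, and its Fritz John version has only the trivial one.

Such a point is not $k$-certified. Indeed, there is a curve $x(s)$ through $\bar x$ along which all $\partial_w^\alpha F(\cdot,\bar w)$ with $|\alpha|<k$ are constant and $f_1(\cdot,\bar w)$ has negative derivative. Choose a smooth, uniformly small function $s(x)$ with $s(x(s))=s$ near $0$, and put

$$\hat F(x,w)=F(x,w)-F(x(s(x)),w)+F(\bar x,w).$$

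This changes neither $F(\bar x,\cdot)$ nor the derivatives of order at most $k$ at $\bar p$. It also preserves strong convexity of the lower-level functions, when present. But $\hat F(x(s),\cdot)=F(\bar x,\cdot)$, so $(x(s),\bar w)$ is a feasible descent curve.

### 4.1. A construction principle

Let $F^0$ be polynomial follower data. Let $R_x(w)$ be the general vector polynomial of degree at most $k$, with coefficient vector $x$.

In each example we define a vector $\Phi(F,w)$ near $(F^0,0)$, with $\Phi(F^0,0)=0$, by implicit functions and finitely many differentiations. Thus, for some finite $r$, the function $\Phi(F(x,\cdot),w)$ depends continuously in $C^1$ on a family $F\in C^r$.

Assign a positive integer weight $\omega_j$ to each component, and put $\rho=\max_j|\Phi_j|^{1/\omega_j}$. Let $\mathcal L$ be the set of limits of $(\Phi_j/\rho^{\omega_j})_j$ as $(F,w)\to(F^0,0)$ with $w\in\psi(F)$ and $\rho>0$. It is a compact set of vectors of maximum norm one.

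**Lemma 4.1.** *Suppose that the following hold.*

*(H1) The map $(x,w)\mapsto\Phi(F^0+R_x,w)$ is a submersion at $0$. Some component $\Phi_1$ has a nonzero derivative with respect to a coefficient of degree $k$.*

*(H2) If $\Phi(F,w)=0$, then $\psi(F)=\{w\}$, and responses of $F'$, when they exist, tend to $w$ as $F'\to F$.*

*(H3) There are linear forms $\Pi_1,\Pi_2$ in the components of weight one such that $\Pi_1\ge0$ on $\mathcal L$ and $\Pi_2>0$ on $\mathcal L\cap\{\Pi_1=0\}$.*

*Let $F^1$ be sufficiently close to $F^0$, with $\Phi(F^1,0)=0$, and let $X$ be a sufficiently small box about $0$. Then some instance with follower data $F^1+R_x$ has a $C^r$ neighbourhood in which every instance has a $k$-obstructed solution.*

*Proof.* By compactness, $\Pi=\Pi_2+K\Pi_1$ is positive on $\mathcal L$ for large $K$. Hence $\Pi\Phi\ge c\rho$ at responses near $(F^0,0)$. After rescaling $\Pi$,

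$$|\Phi(F,w)|\le\Pi\Phi(F,w)\qquad\text{for such }w\in\psi(F).\tag{4.1}$$

Let $g_1$ define a small ball inside $X$. Near $0$ put

$$f_1=2\Pi\Phi+\chi\Phi_1+|p|^2,$$

with $\Phi$ evaluated at $(F^1+R_x,w)$, and extend $f_1$ smoothly. Choose $\chi\in\{0,1\}$ so that $f_1$ has a nonzero derivative with respect to a coefficient of degree $k$. At $p=0$, the vectors $\nabla_x\partial_w^\alpha F^j$ with $|\alpha|<k$ are multiples of the coordinate vectors of lower degree. So the required independence holds at $0$, and it is an open condition.

For a nearby instance $\tilde f_1,\tilde g_1,\tilde F$, put $\tilde\Phi(p)=\Phi(\tilde F(x,\cdot),w)$. Then $\tilde f_1=2\Pi\tilde\Phi+\chi\tilde\Phi_1+\theta$, where $\theta$ is $C^1$-close to $|p|^2$. By (H1), the manifold $\Sigma=\{\tilde\Phi=0\}$ passes near $0$, and $\operatorname{dist}(p,\Sigma)\le C|\tilde\Phi(p)|$ locally, with a uniform constant $C$.

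Fix a small closed ball on which $\theta$ has Lipschitz constant at most $1/C$. Let $\tilde p$ minimize $\theta$ over the part of $\Sigma$ in this ball. Then $\tilde p\to0$ as the perturbation tends to zero. For $x$ near $\tilde x$, (H2) places every response $w$ near $\tilde w$. By (4.1),

$$\tilde f_1(p)\ge|\tilde\Phi(p)|+\theta(p)\ge\theta(\tilde p)=\tilde f_1(\tilde p).$$

Thus $\tilde p$ is a local pessimistic solution, with unique response by (H2). □

Both examples are analysed near $w=0$. To obtain (A1), we add $|z|^2\le1$ to the lower level and $|y|^2\le r_0^2$ to the middle level, and take $Z$ and $Y$ to be the cubes of half-width $2$ and $2r_0$. For small $r_0$ and $F$ near $F^0$, all of $\Gamma(F)$ lies in the neighbourhood where the analysis applies.

### 4.2. A strongly convex lower level

**Theorem 4.2.** *There is a nonempty $C^r$-open set of instances with $y\in\mathbb R^4$ and $z\in\mathbb R^6$, for some finite $r$, with the following properties. The functions $f_3$ and $g_3^j$ are strongly convex in $z$, Slater's condition holds, and there is a 3-obstructed solution.*

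**The model.** Let $z=(\zeta,u,\tau)\in\mathbb R^4\times\mathbb R\times\mathbb R$. For a small $\eta>0$, fixed below, put

$$D^0=|y|^2u-\frac{512}\eta y_1y_2y_3y_4,\qquad S_i=2\zeta_i-y_i,\qquad S=\sum_iS_i.$$

The lower level of $F^0$ is

$$\min\ \tau+\tfrac12u^2+\tfrac12|\zeta-y|^2\quad s.t.\quad\zeta\ge0,\quad\tau\ge\pm D^0.$$

Its solution has $\zeta=y^+$, so $S_i=|y_i|$. The middle level minimizes $-S$ subject to the *wall constraints*

$$\eta S-S_i\le0,\qquad \tfrac14S-S_i-S_j\le0\quad(i<j),\tag{4.2}$$

and the constraints

$$g_e:=\varepsilon_eu-\tfrac12|y|^2-\eta^{-2}\left(S^2-(e\cdot y)^2\right)\le0.\tag{4.3}$$

Here $e\in\{\pm1\}^4$ is taken up to overall sign, and $\varepsilon_e=e_1e_2e_3e_4$.

Suppose that $y\ne0$ satisfies (4.2). Then all $|y_i|\ge\eta|y|_1$, and three of them are at least $|y|_1/8$. Hence $(512/\eta)|y_1y_2y_3y_4|\ge|y|^4$. For $e=\operatorname{sgn}y$ the lower level then selects $u=\varepsilon_e|y|^2$, so

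$$g_e=\tfrac12|y|^2>0.\tag{4.4}$$

Thus $0$ is the only feasible point. This depends on the alternating signs of a quartic, which no cubic can reproduce.

**Nearby data.** For $F$ near $F^0$, use the negatives of the first four lower-level constraints as the coordinates $\zeta$. Solve the next two as $\tau\ge\tau_\pm(y,\zeta,u)$, and put $\tau_0=(\tau_++\tau_-)/2$. Write the values of $f_3$ at $\tau=\tau_\pm$ as $A\pm D$.

The lower level minimizes $A+|D|$ over $\zeta\ge0$ and $u$. The functions $A\pm D$ are strongly convex in $(\zeta,u)$, and $\tau-\tau_0=O(|D|)$ at the solution. Put $\pi=\nabla_\zeta A$, $v=\partial_uA$ and $\xi=(\zeta,\pi)$. Then $\Gamma(F)$ is described by

$$v=-\lambda D_u,\qquad0\le\zeta\perp\pi+\lambda D_\zeta\ge0,\qquad\lambda\in\partial|\cdot|(D).\tag{4.5}$$

The subscripts denote derivatives in the coordinates $(y,\zeta,u)$.

The functions $(\xi,v,\tau-\tau_0)$ form a coordinate system, whose origin we call $o$. For $F^0$ they equal $(\zeta,\zeta-y,u,\tau)$. Taylor coefficients below refer to these coordinates at $o$, with $\tau=\tau_0$. A polynomial in $\xi$ is *reduced* if none of its monomials is divisible by a product $\zeta_i\pi_i$. The components of $\Phi(F,w)$ are as follows.

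| Component | Weight |
|---|---|
| the coordinates $\xi$, $v$, $\tau-\tau_0$ of $w$ | $1$, $2$, $3$ |
| the values of the wall constraints at $o$ | $1$ |
| $g_e(o)$ and $\nabla_\xi g_e(o)$ | $2$ and $1$ |
| coefficients in $D$ of reduced monomials of degree $j\le3$ | $4-j$ |
| coefficients in $D$ of $\zeta_i\pi_i$, $\ v$, $\ v\xi_j$ | $1$, $2$, $1$ |

Condition (H1) holds with $k=3$. We can move $w$, add affine functions to the middle-level constraints, and add opposite cubics to the two constraints on $\tau$. The last operation changes $D$ by an arbitrary cubic and leaves $A$ unchanged.

Let $F_n\to F^0$ and $\rho_n\downarrow0$. Suppose that the listed coefficients of $D$, divided by $\rho_n^{\omega_j}$, converge. Their limits form a reduced polynomial $d(\xi)$, numbers $\kappa_i$ belonging to $\zeta_i\pi_i$, and an affine function $\sigma(\xi)$ multiplying $v$. Put

$$\xi(y)=(y^+,y^-),\qquad s(y)=(s_0,\dots,s_4)=\left(\sigma(\xi(y))+|y|^2,\ \kappa_1y_1^+,\dots,\kappa_4y_4^+\right).$$

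Let $\operatorname{sat}$ be the projection onto $[-1,1]$. Define the continuous function

$$\Theta(t,s)=-s_0\operatorname{sat}(t/|s|^2),\qquad\Theta(t,0)=0.$$

**Lemma 4.3.** *Let $w_n\in\Gamma(F_n)$ tend to $0$, with $\xi_n/\rho_n$ convergent. Then the limit is $\xi(y)$ for some $y$. Moreover, $D(w_n)=O(\rho_n^4)$ and $\limsup|v_n|/\rho_n^2\le|s_0(y)|$. If $y$ has no zero coordinate, then*

$$v_n/\rho_n^2\to\Theta\left(d(\xi(y))-\tfrac{512}\eta y_1y_2y_3y_4,\ s(y)\right).\tag{4.6}$$

*Every $y\in\mathbb R^4$ arises from such a sequence.*

*Proof.* The unlisted Taylor coefficients of $D$ tend to those of $D^0$. For $R=\max\{\rho_n,|\xi_n|\}$, this gives

$$|\nabla D(w_n)|\le CR^2+o(1)|v_n|.\tag{4.7}$$

By (4.5), $v_n=O(R^2)$, and $\xi_n$ is within $O(R^2)$ of the set $\{0\le\zeta\perp\pi\ge0\}$. The $y$-displacement of $w_n$ from $o_n$ is $\zeta_n-\pi_n+o(R)$. Prescribing this displacement to be $\rho_ny$ therefore forces $\xi_n/\rho_n\to\xi(y)$. This proves the last assertion and identifies the possible limits.

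Now $\zeta_i\pi_i=O(\rho_n^3)$, and the Taylor expansion gives $D=O(\rho_n^4)$. Since the Hessian of $A$ converges to that of the model, the chain rule gives $D_u/\rho_n^2\to s_0$, and $D_{\zeta_i}/\rho_n^2\to s_i$ when $y_i>0$. The bound on $v_n$ follows.

Suppose that no $y_i$ vanishes, and pass to a subsequence with $\lambda_n\to\lambda$. By (4.5), $v_n/\rho_n^2\to-\lambda s_0$. Also $\pi_i/\rho_n^2\to-\lambda s_i$ when $y_i>0$, and $\zeta_i=0$ when $y_i<0$. Consequently,

$$D/\rho_n^4\to d(\xi(y))-\tfrac{512}\eta y_1y_2y_3y_4-\lambda|s|^2.$$

The multiplier $\lambda$ is a subgradient of $|\cdot|$ at this limit. This yields (4.6). □

*Proof of Theorem 4.2.*

*Step 1: (H2).* If $\Phi(F,w)=0$, then $w=o$, and this point is feasible. We show that it is the only feasible point. Then (H2) follows, since limits of feasible points are feasible.

Otherwise there are $F_n\to F^0$ with $\Phi(F_n,o_n)=0$ and feasible points $w_n\ne o_n$ tending to $0$. By (4.5) and (4.7) with $R=|\xi_n|$, we have $\xi_n\ne0$. Apply Lemma 4.3 along a subsequence with $\rho_n=|\xi_n|$, so that $d,\sigma,\kappa$ vanish. The limit $y\ne0$ satisfies the wall constraints. As in (4.4), $g_e(w_n)/\rho_n^2\to|y|^2/2$ for $e=\operatorname{sgn}y$, a contradiction.

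*Step 2: the limit inequalities.* Consider an element of $\mathcal L$. Besides $d,\sigma,\kappa$, it contains:

- the scaled response coordinates $\bar\xi,\bar v$;
- the scaled wall values $c_j$;
- the scaled values $\gamma_e$ and slopes $\ell_e\in\mathbb R^8$ of $g_e$.

Its component belonging to $\tau-\tau_0$ is zero, by Lemma 4.3. Let $c_j^0(\xi)$ be the linear forms in (4.2), with $S_i=\zeta_i+\pi_i$. Put

$$\Pi_1=\sum_j\bar\xi_j-\sum_j\left(c_j+c_j^0(\bar\xi)\right).$$

Feasibility of the response shows that $\Pi_1\ge0$.

Suppose that $\Pi_1=0$. Then $\bar\xi=0$ and all $c_j=0$. Feasibility and Lemma 4.3 give

$$\gamma_e+\varepsilon_e\bar v\le0,\qquad|\bar v|\le|\sigma(0)|.\tag{4.8}$$

Let $y$ satisfy the wall constraints strictly, with $S_i=|y_i|$. The corresponding points of Lemma 4.3 satisfy the wall constraints and have a smaller value of $f_2$ than the response. They must therefore violate some $g_e\le0$. Writing $\Theta_y$ for the limit in (4.6), we get

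$$\max_e\left\{\gamma_e+\ell_e\cdot\xi(y)+\varepsilon_e\Theta_y-\tfrac12|y|^2-\eta^{-2}\left(|y|_1^2-(e\cdot y)^2\right)\right\}\ge0.\tag{4.9}$$

*Step 3: test points.* Consider the points $q\in\mathbb R^4$ with $|q|_1=1$, one zero coordinate, and three coordinates of modulus greater than $1/4$. Their rays fill an open part of each three-dimensional coordinate orthant. Every reduced monomial of degree at most three survives on one of these orthants. We can therefore fix a finite set $T$ of such points with two properties:

- no nonzero reduced polynomial of degree at most three vanishes on all the rays through $\xi(q)$, $q\in T$;
- $T$ contains three independent points in each of these orthants.

For $q\in T$, let $e^+$ and $e^-$ be the two sign vectors extending $\operatorname{sgn}q$, labelled so that $\varepsilon_{e^\pm}=\pm1$. Define

$$L_q=(\ell_{e^+}+\ell_{e^-})\cdot\xi(q),\qquad\Pi_2=\sum_{q\in T}L_q.$$

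*Step 4: (H3) holds for some small $\eta$.* Otherwise, along a sequence $\eta\to0$, there are elements of $\mathcal L$ with $\Pi_1=0$ and $\Pi_2\le0$. Pass to a limit, which has norm one.

Fix $q\in T$ and $t>0$. Replace the zero coordinate of $q$ by $2\eta$ times the sign prescribed by $e^\pm$, and multiply the result by $t$. This gives a point $y$ satisfying the wall constraints strictly. For every other constraint $e$, we have $|y|_1^2-(e\cdot y)^2\ge4\eta t^2$, so its term in (4.9) tends to $-\infty$. Also $(512/\eta)y_1y_2y_3y_4=\pm b_qt^4$, where $b_q>0$ does not depend on $\eta$. In the limit,

$$\gamma_{e^\pm}+t\,\ell_{e^\pm}\cdot\xi(q)\pm\Theta^\pm\ge\tfrac12t^2|q|^2,\qquad\Theta^\pm=\Theta\left(d(t\xi(q))\mp b_qt^4,\ s(tq)\right).\tag{4.10}$$

Adding these two inequalities and using (4.8), we obtain

$$tL_q\ge t^2|q|^2-(\Theta^+-\Theta^-).\tag{4.11}$$

Let $t\downarrow0$. There are three cases.

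1. One of $\sigma(\xi)$ and $\kappa_i\zeta_i$ is not identically zero on the ray. Then $|s(tq)|\ge ct$. Since $\Theta$ is $|s|^{-1}$-Lipschitz in its first argument, $\Theta^+-\Theta^-=O(t^3)$. Hence $L_q>0$.
2. These functions vanish on the ray, but $d$ does not. Then $|d|\ge ct^3$ while $|s|^2=O(t^4)$. Both values saturate with the same sign, so $\Theta^+=\Theta^-$ and $L_q>0$.
3. All these functions, including $d$, vanish on the ray. Then $\Theta^\pm=O(t^2)$ and $L_q\ge0$.

Since $\sum_qL_q\le0$, the third case holds for every $q$, and all $L_q$ are zero. By the choice of $T$, the quantities $d,\sigma,\kappa$ vanish.

Now (4.8) gives $\bar v=0$ and $\gamma_e\le0$. Letting $t\downarrow0$ in (4.10) gives first $\gamma_e=0$ and then $\ell_{e^\pm}\cdot\xi(q)\ge0$. As $L_q=0$, these products vanish. The vectors $\xi(q)$ from the faces of the two orthants $\pm e$ span $\mathbb R^8$, so $\ell_e=0$. Every component of the limit is zero, a contradiction.

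*Step 5: strong convexity.* Obtain $F^1$ from $F^0$ by adding $\epsilon|z|^2$ to all the lower-level functions. On the surfaces $\tau=\tau_\pm$, the objective has the form $H(y,\zeta,u^2,\pm D^0)$ for a single smooth function $H$. Hence $D$ is a smooth multiple of $D^0$, $o=0$, and $u=O(|v|+|\xi|^2)$. It follows that $\Phi(F^1,0)=0$.

Apply Lemma 4.1, with $X$ and the neighbourhood so small that strong convexity and Slater's condition persist. □

At these solutions the response is unique, so condition (3.27) of [11] would express $\nabla_xf_1$ through the $x$-gradients of $F$ and $\nabla_zF$ at $\bar p$. It therefore fails on the whole open set. So does the KKT equation of any reformulation whose constraints involve $x$ only through $g_1$ and the $w$-derivatives of $F$ of order at most two at $p$.

### 4.3. A nonconvex lower level

**Theorem 4.4.** *For every $N\ge3$ there is a nonempty $C^r$-open set of instances, for some finite $r$, with $y\in\mathbb R^3$ and $z\in\mathbb R^2$, each of which has an $N$-obstructed solution.*

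*Proof.* *Step 1: the model.* Put

$$b^0(y)=\operatorname{Re}(y_1+iy_2)^N,\qquad q(y)=y_3^2-y_1^2-y_2^2,\qquad u=z_1-z_2.$$

The lower level is the quadratic program

$$\min_{z\ge0}\ \tfrac12(z_1^2+z_2^2)+2z_1z_2-(y_3+b^0)z_1-(y_3-b^0)z_2.$$

Let $\theta_j=\pi j/N$ for $j=1,\dots,2N$. Consider the polygon with vertices at the angles $\theta_j$, of radius $1+\delta$ for odd $j$ and $1-\eta$ for even $j$. Let $K_+$ be the cone over this polygon placed at height $y_3=1$. Let $K_-$ be its rotation by $\pi/N$.

Fix $\delta>0$ small. For all small $\eta>0$, the polygon leaves the open unit disc only near its odd vertices, where $b^0<0$. Hence

$$y\in K_\pm\setminus\{0\},\quad\pm b^0(y)\ge0\quad\Longrightarrow\quad q(y)>0.\tag{4.12}$$

The middle level minimizes $q(y)+z_1+z_2-y_3$. For each facet inequality $l(y)\le0$ of $K_\pm$, it has the constraint

$$l(y)\le M(y_3\mp u).$$

Take $M$ large. For $u=\pm y_3$ and $y_3>0$, the constraints then say exactly that $y\in K_\pm$, and they are strict in the interior of $K_\pm$. For $u=0$ and $y_3\le0$, they force $y=0$.

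*Step 2: nearby data.* Change the coordinates $z$, depending on $y$, so that the lower-level constraints read $z\ge0$. By the one-variable Morse lemma with parameters, we can also arrange that $f_3-f_3(y,0)$ equals

$$\tfrac12z_1^2-(a+b)z_1\qquad\text{and}\qquad\tfrac12z_2^2-(a-b)z_2$$

on the two axes. Here $a(y)$ and $b(y)$ are close to $y_3$ and $b^0$.

The Hessian of $f_3$ in $z$ is indefinite, so minimizers lie on the axes. Thus $\Gamma(F)$ is given by

$$z_1+z_2=(a+|b|)^+,\qquad u=\pm(a+|b|)^+\quad\text{with }\pm b\ge0.$$

Put $\hat f(y,u)=f_2\left(y,\frac{a+u}2,\frac{a-u}2\right)$. The function $f_2$ increases in the $z$-direction $(1,1)$, and $z_1+z_2\ge a$ on $\Gamma(F)$. Therefore, on $\Gamma(F)$,

$$f_2\ge\hat f,\qquad\text{and}\qquad f_2=\hat f+O(|b|)\quad\text{where }a\ge0.\tag{4.13}$$

For $w=(y,z)$, the vector $\Phi$ has the following components:

- of weight one: $z_1$, $z_2$, $a(y)$, the values $g_2^j(w)$ of the facet constraints, and $\ell=\nabla\hat f(y,0)\in\mathbb R^4$;
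- of weight $N-|\alpha|$: the derivatives $\partial^\alpha b(y)$ with $|\alpha|<N$.

Condition (H1) holds with $k=N$. Adding $-R(y)u$ to $f_3$ changes $b$ by $R$. The other components are controlled by $z$ and by affine perturbations.

*Step 3: (H2).* Let $\Phi(F_n,w_n)=0$ with $(F_n,w_n)\to(F^0,0)$. Suppose that other feasible points $w_n'\to0$ have $f_2(w_n')\le f_2(w_n)$. Then $y_n'\ne y_n$. Let $y$ be a limit of $(y_n'-y_n)/|y_n'-y_n|$. For one choice of sign, the constraints give $y\in K_\pm$ and $\pm b^0(y)\ge0$, while (4.13) gives $q(y)\le0$. This contradicts (4.12), so the response is unique.

When $\Phi(F,w)=0$, a small positive displacement of $y_3$ gives strictly feasible points for either sign of $u$. Hence the middle-level optimal value is upper semicontinuous at $F$, and responses of nearby data tend to $w$.

*Step 4: (H3).* Put

$$\Pi_1=2(z_1+z_2)-a-\sum_jg_2^j.$$

It is nonnegative at feasible points. On $\mathcal L\cap\{\Pi_1=0\}$, only two groups of components can be nonzero: $\ell$, and the coefficients of a polynomial $b^1$ of degree less than $N$.

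Let such an element come from responses $w_n$ with scales $\rho_n$. Then $b(y_n+\rho_ny)/\rho_n^N\to b^0(y)+b^1(y)$. Let $y$ be interior to $K_\pm$, with $\pm(b^0+b^1)(y)>0$. The point of $\Gamma(F_n)$ over $y_n+\rho_ny$ is then feasible for large $n$. Comparing it with the response, and using (4.13) and $N\ge3$, gives

$$\ell\cdot(y,\pm y_3)+q(y)\ge0\qquad\text{if }y\in K_\pm\text{ and }\pm(b^0+b^1)(y)>0.\tag{4.14}$$

The inequality extends to the boundary of $K_\pm$ by continuity. Define

$$t_j=(\cos\theta_j,\sin\theta_j,1,(-1)^j),\qquad\Pi_2=\sum_j\ell\cdot t_j.$$

Suppose that (H3) fails along a sequence $\eta\to0$. Take a limit of offending elements, which has norm one. Far out on the rays through the vertices of radius $1-\eta$, the term $b^0$ dominates $b^1$, and the sign condition in (4.14) holds. At a fixed large height on these rays, $q=O(\eta)$. In the limit, $\ell\cdot t_j\ge0$ for every $j$. Since $\Pi_2\le0$ and the $t_j$ span $\mathbb R^4$, we get $\ell=0$.

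Near the vertices of radius $1+\delta$ there are open cones $U_j$, independent of small $\eta$, on which $q<0$. They can be chosen as rotations of one another. By (4.14), $(-1)^j(b^0+b^1)\ge0$ on $U_j$.

If $b^1\ne0$, its lowest nonzero homogeneous part $h$ satisfies the same inequalities. As a function of the angle, $h$ is a trigonometric polynomial of degree less than $N$. So its alternating sum over the $2N$ rotations of any point is zero. Thus $h$ vanishes on each $U_j$, which is impossible. Hence $b^1=0$, contradicting the normalization.

Lemma 4.1, with $F^1=F^0$, completes the proof. □

## 5. Conclusions

For generic definable problems with bounded constraint sets and a strongly convex lower level satisfying Slater's condition, the order of first-order optimality conditions for (1.1)-(1.3) is exactly four. The Aubin property, the middle-level regularity conditions and the convex combinations of responses used in [11] can all be dropped. The price is that fourth derivatives of the lower-level constraints enter, and Theorem 4.2 shows that they cannot be avoided. Without convexity, no order works in all dimensions.

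The results concern solutions that exist; Theorem 3.1 does not assert that the infimum in (1.1) is attained. The examples use many top-level variables, and the optimal order for a fixed small number of them remains open. It would also be useful to describe the cone of multipliers in (3.2) by an explicit finite system of sign conditions.
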